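# How Long a Coreset Lasts: A Three-Halves Law for Non-convex Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset methods for non-convex training select a weighted subset of the data, train on it for a while, and select again. We determine how many selections are needed. We consider an average of $L$-smooth losses on $\mathbb R^d$ with initial gap $\Delta$, minimized by gradient descent with step sizes at most $1/L$ on coresets of size $k\ge 84d$. Let $T=L\Delta/\varepsilon^2\ge1$ and $\kappa=k/d$. Suppose the selector can inspect the losses within distance $H\varepsilon/L$ of the iterates. Then the optimal worst-case expected number of coresets needed to visit an $\varepsilon$-stationary point is
$$1+\frac{T}{\min\{\kappa^{1/2}+H,\ \kappa^{3/2}\}},$$
up to a factor $O(\log^4 2d)$. No assumption on gradient variance or coreset bias is needed. Without look-ahead, the bound is attained by sampling and solving a linear program. Unlimited look-ahead cubes the lifetime of a coreset. In particular, a single coreset of $O(dT^{2/3})$ examples suffices for the entire run, and the exponent $2/3$ is optimal. The look-ahead results are existence results: the weights are real numbers that depend on the initialization, and we obtain them from a fixed-point form of discrepancy rounding.

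## 1 Introduction

Training on a small weighted subset of the data, called a coreset, can make each step of learning much cheaper. Selecting the subset usually requires a pass over many examples, and this cost can erase the savings (Liu & Han, 2026). The value of a coreset therefore depends on how long it can be used.

For several strongly convex models, a coreset can be selected once, before training (Mirzasoleiman et al., 2020). For non-convex models, the gradients of individual examples change as the model moves, and a coreset becomes stale. Yang et al. (2023) identified this as a central obstacle. Their method, CREST, keeps a coreset while a local quadratic model predicts the full loss, and replaces it otherwise.

However, three questions remain. First, the convergence theorem for CREST assumes that the bias of the coresets is small, and it does not bound the number of updates. Second, it is not known whether a coreset should be built for a neighborhood of the current model at all. Third, there is no lower bound that says how many updates non-convexity forces.

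We answer these questions for gradient descent on individually smooth losses, with coresets of size $k\ge84d$. We measure the *lifetime* of a coreset by the decrease in the full loss that it supports, in units of $\varepsilon^2/L$. One unit is the order of the guaranteed progress of one full-batch step. Our contributions are the following.

**Coresets for a neighborhood.** We sample examples uniformly and change their weights as little as possible to match the current full gradient. The resulting coreset has lifetime of order $(k/d)^{1/2}$. Selection takes polynomial time, uses only current gradients, and needs no bound on their variance.

**Coresets for their own trajectory.** A coreset only has to be accurate at the points that training on it will visit. These points lie on a curve, but the curve depends on the coreset. We prove that this circular requirement can be met for every optimizer whose iterates are continuous in the weights. The gradient error along a path of length $\ell$ is $O(L\ell(d/k)^{3/2})$. For gradient descent, the lifetime becomes $(k/d)^{3/2}$. Hence $N$ steps on one coreset of size $O(dN^{2/3})$ have the convergence guarantee of $N$ full-batch steps, up to a factor $4/3$. We prove that this coreset exists, and do not give an efficient way to find it.

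**Matching lower bounds.** Both lifetimes are optimal up to powers of $\log d$. The first cannot be improved by any selector that sees the losses only near the past iterates. The second cannot be improved even by a selector that knows all the losses and chooses every step size in $[0,1/L]$. Between these two values, the optimal lifetime is proportional to how far the selector can look ahead.

## 2 Related Work

Gradient matching underlies CRAIG (Mirzasoleiman et al., 2020), GradMatch (Killamsetty et al., 2021) and CREST (Yang et al., 2023). Cosentino et al. (2020) match the current gradient exactly with $d+1$ examples and reuse them for several steps. Recent work reuses stale gradient features (Su et al., 2026), matches gradients across recorded checkpoints (Liu et al., 2026), and studies how often to update data weights in a bilevel problem (Das et al., 2026). To our knowledge, the trade-off between the size of a coreset and the number of updates has not been determined for general smooth losses.

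A second line of work selects data for a given learner. Borsos et al. (2020) formulate this as bilevel optimization. Hanneke et al. (2025) prove sharp bounds for empirical risk minimizers, including that $d+1$ weighted examples preserve the minimizer of strictly convex losses. Preserving a minimizer is insufficient for non-convex training, because descent on the coreset may stop elsewhere. Variance reduction (Fang et al., 2018) and oracle lower bounds (Arjevani et al., 2023) concern the number of gradient queries. Those lower bounds do not constrain a selector that already knows the losses.

Closest to our techniques is discrepancy theory, whose connection to coresets is well established (Karnin & Liberty, 2019). Our rounding adapts the walk of Lovett & Meka (2012), with the exponential potential and eigenvalue counting of Levy et al. (2017). We make this walk continuous in a parameter, so that the vectors being balanced may depend on the outcome of the rounding. Combining a net with square-root cancellation is familiar in approximation theory (Makovoz, 1996), and adjusting sample weights to match known totals is the calibration method of Deville & Särndal (1992).

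Our lower bound borrows three ideas: overfitting through the signs of empirical errors (Dwork et al., 2015), placing many hypotheses in few dimensions with a code (Feldman, 2016), and steering gradient descent toward a point that overfits (Amir et al., 2021).

## 3 Problem Formulation and Background

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ each have an $L$-Lipschitz gradient. For a probability vector $\gamma$ on $[n]$, let $F_\gamma=\sum_i\gamma_if_i$. The full loss is $F=F_u$, where $u$ is uniform. We assume $F(w_0)-\inf F\le\Delta$. A point $w$ is *$\varepsilon$-stationary* if $\|\nabla F(w)\|\le\varepsilon$.

A *coreset of size $k$* is a probability vector with at most $k$ nonzero entries. A *coreset method* runs
$$w_{t+1}=w_t-\eta_t\nabla F_\gamma(w_t),\qquad 0\le\eta_t\le1/L, \tag{1}$$
where $\gamma$ is the current coreset. The method chooses the coresets, the times at which they are replaced, and the step sizes. It may be randomized, and it knows $L$, $\Delta$ and $\varepsilon$.

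A method has *horizon* $H\in[0,\infty]$ if each decision depends only on the values and gradients of the $n$ losses within distance $H\varepsilon/L$ of the iterates so far. Gradient matching at the current model has horizon zero. Using curvature at the iterates requires only an arbitrarily small horizon. A method with $H=\infty$ knows all the losses.

The *cost* of a run is the number of coresets used before it visits an $\varepsilon$-stationary point. The first coreset always counts, and the cost is infinite if no such point is visited. Let $R(k,H)$ be the infimum, over methods with horizon $H$, of the worst-case expected cost over all $n$ and all losses as above. We write
$$T=L\Delta/\varepsilon^2,\qquad \kappa=k/d.$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

Carathéodory's theorem gives two baselines. Matching the gradient at every step reproduces full-batch descent with $O(1+T)$ coresets of size $d+1$. Alternatively, one can run $N$ full-batch steps in advance and match all $N$ gradients with $dN+1$ examples. This gives $R(k,\infty)=O(1+T/\kappa)$ for $k\ge d+1$.

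## 4 Reusing Coresets for Training Non-convex Models

**Challenges.** To improve on these baselines and find the optimal rate, we face three difficulties.

**(C1)** A uniform sample tracks changes in the gradient well, but its error at the starting point can be arbitrarily large. Exact matching removes this error, but may concentrate the weight on a few examples.

**(C2)** Approximate matching along the full-data trajectory is insufficient. Small errors can grow exponentially and take the run to a region where nothing was matched.

**(C3)** A lower bound must hold against a selector with arbitrary real weights. It cannot rely on hidden information when $H=\infty$, and it must allow for weights that hold the dynamics at an unstable point.

### 4.1 Coresets for a Neighborhood

To address **(C1)**, fix a point $a$. Let $\rho$ be the empirical distribution of $k-d-1$ independent uniform indices, and solve the linear program
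$$\min_\gamma\ \|\gamma-\rho\|_1\quad\text{s.t.}\quad\gamma\ge0,\quad\sum_i\gamma_i=1,\quad\nabla F_\gamma(a)=\nabla F(a). \tag{2}$$
By duality, the weight that must be moved is controlled by the sampling error of halfspaces. This error does not depend on the magnitudes of the gradients.

**Lemma 4.1.** *Let $k\ge2d+2$. Problem (2) has a solution $\gamma$ with at most $k$ nonzero entries, and for every $r>0$,*
$$\mathbb E\sup_{\|w-a\|\le r}\|\nabla F_\gamma(w)-\nabla F(w)\|\le CLr\,\kappa^{-1/2}.$$

The size of the neighborhood is therefore known in advance. No evaluation of the full loss is needed between updates.

**Algorithm 1: Calibrated coresets**

Set $r=c\varepsilon\sqrt\kappa/L$, with $c$ chosen so that the bound in Lemma 4.1 is at most $\varepsilon/100$. Starting from $a=w_0$, repeat:

1. Compute all the gradients $\nabla f_i(a)$. If $\|\nabla F(a)\|\le\varepsilon$, return $a$.
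2. Draw a fresh sample and obtain a coreset $\gamma$ from (2).
3. Run (1) with step size $1/L$ until $\|\nabla F_\gamma(w)\|\le\varepsilon/2$ or $\|w-a\|=r$. Shorten the last step if it would leave the ball.
4. Set $a$ to the last iterate.

### 4.2 Coresets for Their Own Trajectory

To address **(C2)**, suppose first that a path of length $\ell$ were known. We could match the gradient exactly at about $\kappa$ equally spaced anchors, using $O(k)$ examples. Every point of the path would be within $O(\ell/\kappa)$ of an anchor. If the rounding also kept the sampling accuracy $\kappa^{-1/2}$ around every anchor, the error would be $O(L\ell\kappa^{-3/2})$.

The anchors are described by only $O(k)$ real parameters. We show that the rounding can be made continuous in these parameters, at the price of $O(k)$ further examples. Brouwer's theorem then gives weights whose trajectory passes through the anchors for which those weights were chosen.

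**Theorem 4.2.** *Let each $f_i$ be $L$-smooth and let $k\ge84d$. Let $\gamma\mapsto(w_0(\gamma),\dots,w_N(\gamma))$ be any continuous map from probability vectors to sequences in $\mathbb R^d$, and let $\ell(\gamma)=\sum_{t<N}\|w_{t+1}(\gamma)-w_t(\gamma)\|$. There is a coreset $\gamma$ of size $k$ such that*
$$\max_{t\le N}\ \|\nabla F_\gamma(w_t(\gamma))-\nabla F(w_t(\gamma))\|\le C_1L\,\ell(\gamma)\,\kappa^{-3/2},$$
*where $C_1$ is an absolute constant.*

The bound does not depend on $n$, on $N$, or on how sensitive the trajectory is to the weights. It applies, for example, to momentum methods with fixed schedules. For gradient descent it gives a relative error bound, a mean-square version of the condition that Yang et al. (2023) assume.

**Corollary 4.3.** *Let each $f_i$ be $L$-smooth. For every $w_0$, $N\ge1$ and $0<\delta\le1/2$, there is one coreset $\gamma$ of size $O(d(N/\delta)^{2/3})$ on which gradient descent with step size $1/L$ satisfies*
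$$\sum_{t<N}\|\nabla F_\gamma(w_t)-\nabla F(w_t)\|^2\le\delta^2\sum_{t<N}\|\nabla F(w_t)\|^2,$$
$$\frac1N\sum_{t<N}\|\nabla F(w_t)\|^2\le\frac{2L\Delta}{(1-\delta^2)N}.$$

The standard guarantee for full-batch descent is $2L\Delta/N$.

### 4.3 Limits on Reuse

To address **(C3)**, we build a long slope divided into cells. The full loss decreases steadily along it. In each cell, gradient descent on a coreset measures about $d/\log^2d$ signed imbalances of the weights. It then moves to a point that encodes their signs. At that point the imbalances add in absolute value and form a well that the run cannot leave. The encoding is continuous, so the selector cannot escape by making a few imbalances vanish.

The following theorem combines this construction with the two upper bounds.

**Theorem 4.4.** *Consider coreset methods of the form (1) for individually $L$-smooth losses. For all $d\ge1$, $k\ge84d$ and $H\in[0,\infty]$, let $S=\min\{\kappa^{1/2}+H,\ \kappa^{3/2}\}$. Then*
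$$\max\left\{1,\ \frac{c\,T}{S\log^4(2d)}\right\}\ \le\ R(k,H)\ \le\ C\left(1+\frac TS\right).$$

***Case 1 (No look-ahead).*** *Algorithm 1 has horizon zero and expected cost $O(1+T\kappa^{-1/2})$. Every method with horizon $H\le\sqrt\kappa$ has worst-case expected cost at least $cT\kappa^{-1/2}/\log^2(2d)$.*

***Case 2 (Full look-ahead).*** *A deterministic method with horizon $\kappa^{3/2}$ has cost $O(1+T\kappa^{-3/2})$. There is a single instance on which every run of (1) has cost at least $cT\kappa^{-3/2}/\log^4(2d)$.*

All proofs are in the Appendix.

**Case 1.** Among local selection rules for (1), Algorithm 1 is optimal up to logarithms of $d$. Under smoothness alone, neither curvature information nor a better test for staleness improves the exponent.

**Case 2.** For $T\ge1$, Corollary 4.3 with $N=\lceil3T\rceil$ and $\delta=1/2$ shows that one coreset of size $O(dT^{2/3})$ reaches an $\varepsilon$-stationary point. For $T\ge C\log^4(2d)$, the lower bound shows that size $\Omega(dT^{2/3}/\log^{8/3}(2d))$ is necessary. In every fixed dimension, the optimal size of a single coreset is therefore $\Theta(T^{2/3})$.

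## 5 Comparison with Baselines

Table 1 compares the number of coresets for $k\ge84d$.

*Table 1. Coresets needed to visit an $\varepsilon$-stationary point.*

| Selection rule | Look-ahead | Number of coresets |
|---|---|---|
| Carathéodory at every step | No | $O(1+T)$ |
| Algorithm 1 | No | $O(1+T/\kappa^{1/2})$ in expectation |
| Carathéodory along the full-data run | Yes | $O(1+T/\kappa)$ |
| Matching the coreset's own trajectory | Yes | $O(1+T/\kappa^{3/2})$ |

**Comparison with sampling.** If the gradient variance at a point is $\sigma^2$, a uniform sample needs $\sigma^2/\varepsilon^2$ examples to have root-mean-square error $\varepsilon$ there. For fixed $d$, $L$ and $\Delta$, a selected coreset supports the entire run with $O(\varepsilon^{-4/3})$ examples.

**Bounded variance.** Our hard instances satisfy $\|\nabla f_i-\nabla F\|\le C\varepsilon\sqrt\kappa\log(2d)$ everywhere. The lower bounds therefore persist under a variance bound $\sigma^2$ whenever $\sigma$ is at least this large.

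**Limitations.** We assume that each loss is smooth, whereas Yang et al. (2023) assume smoothness of the average together with bounded variance. We require $k\ge84d$, so the results give no compression when there are more parameters than examples. The look-ahead coresets depend on the starting point and use real weights. We do not prove that they can be found efficiently or that they tolerate noise in the optimizer. The lower bounds concern the iteration (1), and do not cover momentum, mini-batch noise, or added gradient corrections. Finally, we count selections and not total computation.

## 6 Conclusion

We determined, up to logarithms of the dimension, how often gradient descent on smooth non-convex losses must replace a coreset of size $k\ge84d$. The optimal lifetime is $(k/d)^{1/2}$ with local information and $(k/d)^{3/2}$ with full look-ahead. The gain comes from matching the gradient along the coreset's own trajectory. Whether the exponent $3/2$ can be attained in polynomial time remains open.

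## A Appendix

Auxiliary notation is local to each subsection, with one exception. Let $\Theta$ be the set of pairs $\theta=(e,y)$ of vectors in the unit ball of $\mathbb R^d$, with distance $\|e-e'\|+\|y-y'\|$. For a center $a$ and radius $r>0$, define $\psi^{a,r,\theta}\in\mathbb R^n$ by
$$\psi_i^{a,r,\theta}=\frac{\langle e,\nabla f_i(a+ry)-\nabla f_i(a)\rangle}{Lr}.$$
By smoothness, each entry lies in $[-1,1]$, is 1-Lipschitz in $\theta$, and vanishes at $\theta=0$. If $\nabla F_\gamma(a)=\nabla F(a)$, then
$$\sup_{\|w-a\|\le r}\|\nabla F_\gamma(w)-\nabla F(w)\|=Lr\sup_{\theta\in\Theta}\langle\gamma-u,\psi^{a,r,\theta}\rangle. \tag{3}$$

### A.1 Proofs for Neighborhood Coresets

**Proof of Lemma 4.1.** Let $m=k-d-1\ge k/2$ and $g_i=\nabla f_i(a)$. Problem (2) is feasible because $u$ satisfies its constraints. The weights outside the support of $\rho$ enter the objective only through their sum. By Carathéodory's theorem, they can be replaced by at most $d+1$ of them with the same sum and the same weighted gradient. This gives an optimal solution of size $k$.

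By linear programming duality, the optimal value equals
$$\max_b\Big\{\langle b,u\rangle+\sum_i\inf_{x\ge0}\big(|x-\rho_i|-b_ix\big)\Big\},$$
where $b$ ranges over vectors of the form $b_i=\alpha+\langle\beta,g_i\rangle$. The infimum is $-\infty$ if $b_i>1$, and is $-\rho_i\max\{b_i,-1\}$ otherwise. So we may assume $b\le1$. With $\bar b_i=\max\{b_i,-1\}$, the objective is at most $\langle u-\rho,\bar b\rangle$.

Since $\bar b_i=-1+\int_{-1}^1\mathbf 1[b_i>t]\,dt$, we obtain
$$\|\gamma-\rho\|_1\le2\sup_E\Big|\sum_{i:\,g_i\in E}(u_i-\rho_i)\Big|,$$
where $E$ ranges over halfspaces of $\mathbb R^d$. These have VC dimension $d+1$, so the supremum has expectation at most $C\sqrt{d/m}$ (Vershynin, 2018, Chapter 8).

The supremum on the right of (3) is at most
$$\|\gamma-\rho\|_1+\sup_\theta\langle\rho-u,\psi^{a,r,\theta}\rangle.$$
By Hoeffding's lemma, the last process is centered and has sub-Gaussian increments at scale $\mathrm{dist}(\theta,\theta')/\sqrt m$. The set $\Theta$ has $\delta$-nets of size $(1+4/\delta)^{2d}$. Dudley's inequality bounds the expected supremum by $C\sqrt{d/m}$. ∎

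**Cost of Algorithm 1.** Call one repetition a phase. Let $Z$ be the largest gradient error on its ball. Conditionally on the past, $\mathbb EZ\le\varepsilon/100$.

Each step decreases $F_\gamma$ by at least
$$\tfrac12\|\nabla F_\gamma(w_t)\|\,\|w_{t+1}-w_t\|\ge\tfrac\varepsilon4\|w_{t+1}-w_t\|.$$
Since $F_\gamma$ is bounded on the ball, the phase terminates. The function $F_\gamma-F$ changes by at most $Zr$ between its endpoints. Thus the phase decreases $F$ by at least
$$\tfrac{\varepsilon r}4\,\mathbf 1[\text{the boundary is reached}]-Zr.$$

If the boundary is not reached and $Z\le\varepsilon/2$, then the last iterate is $\varepsilon$-stationary and this is the final phase. Also, $\Pr(Z>\varepsilon/2)\le1/50$. Let $R_M$ be the number of phases, truncated at $M$. Summing over phases gives
$$\Delta\ge\frac{\varepsilon r}4\Big(\frac{49}{50}\mathbb ER_M-1\Big)-\frac{\varepsilon r}{100}\mathbb ER_M.$$
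Letting $M\to\infty$, the expected cost is at most $2+5\Delta/(\varepsilon r)=O(1+T/\sqrt\kappa)$. ∎

### A.2 Rounding That Depends on Its Own Outcome

The first lemma rounds a vector continuously in a $D$-dimensional parameter. It needs only slightly more than $D$ directions of nonpositive curvature. We write $\mathbb R^I$ for the vectors supported on $I$.

**Lemma A.1.** *Let $X\subset\mathbb R^D$ be a compact box, $U:\mathbb R^D\times\mathbb R^n\to\mathbb R$ an infinitely differentiable function, and $M$ a positive integer. Suppose that for all $(x,p)\in X\times[0,1]^n$ and all $I\subseteq[n]$ with $|I|>M$, the form $\nabla_p^2U(x,p)$ is nonpositive on some $(D+3)$-dimensional subspace of $\mathbb R^I$.*

*Then for every $p^0\in[0,1]^n$ and $0<\eta<1/2$, there is a continuous $P:X\to[0,1]^n$ such that, for all $x\in X$:*

1. *$U(x,P(x))\le U(x,p^0)+1$;*
2. *at most $2M+6$ coordinates of $P(x)$ lie in $[\eta,1-\eta]$.*

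**Proof.** Let $g(t)=\frac34(1-(2t-1)^{2j})+t(1-t)$, with $j$ large enough that $g\ge1/2$ on $[\eta,1-\eta]$. On $[0,1]$ we have $0\le g\le1$ and $g''\le-2$, and $g(0)=g(1)=0$. With $\mathrm{clip}$ denoting projection onto $[0,1]$, define
$$\Gamma(p)=\sum_ig(p_i),\qquad\chi_i(p)=\mathrm{clip}(4n\,g(p_i)-1),\qquad\omega(p)=\mathrm{clip}(\Gamma(p)-M-1).$$

Fix a small $\delta>0$. All derivatives below are in $p$. Constants in $O(\cdot)$ may depend on $U,X,g,n$, but not on $\delta$ or on the current map $P$. Set
$$B(x,p)=\delta\,\mathrm{Id}-\nabla^2U-\delta^{-4}\Big(\nabla U\nabla U^\top+\nabla\Gamma\nabla\Gamma^\top+\mathrm{diag}(1-\chi_i)\Big).$$

If $\Gamma(p)\ge M+1$, then $I=\{i:\chi_i=1\}$ has more than $M$ elements, because the other coordinates contribute at most $1/2$ to $\Gamma$. Intersect the subspace in the hypothesis with $\nabla U^\perp$ and $\nabla\Gamma^\perp$. This gives a subspace of dimension at least $D+1$ on which $B\succeq\delta\,\mathrm{Id}$. Hence $B$ has at least $D+1$ eigenvalues that are at least $\delta$.

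*Choosing a direction.* Given a Lipschitz map $P:X\to[0,1]^n$, let $X'$ be the compact set where $\Gamma(P(x))\ge M+1$. Let $W(x)$ be the positive part of the matrix $B(x,P(x))$. Taking the positive part is projection onto a convex cone, so $W$ is Lipschitz.

We claim that some fixed vector $e$ has $W(x)e\ne0$ for all $x\in X'$. Cover $X'$ by at most a constant times $r^{-D}$ balls of radius $r$, centered at points $x_a\in X'$. Suppose $\|e\|\le1$ and $W(x)e=0$ for some $x$ in the ball around $x_a$. Then $\|W(x_a)e\|\le\mathrm{Lip}(W)\,r$. By the eigenvalue bound, this confines $e$ to a set of volume at most a constant times $r^{D+1}$, with the constant independent of $r$. Letting $r\to0$ shows that the excluded vectors have measure zero, which proves the claim.

The unit vector $v(x)=W(x)e/\|W(x)e\|$ is Lipschitz on $X'$ and satisfies $v^\top Bv>0$. Since $\nabla^2U$ is bounded, it follows that
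$$v^\top\nabla^2U\,v\le\delta,\qquad\langle\nabla U,v\rangle^2+\langle\nabla\Gamma,v\rangle^2+\sum_i(1-\chi_i)v_i^2=O(\delta^4).$$
Let $\tilde v_i=\chi_iv_i$. Then $\|\tilde v-v\|=O(\delta^2)$.

*Taking a step.* Define $P^+=P+\delta\,\omega(P)\,\tilde v$ on $X'$, and $P^+=P$ elsewhere. This map is Lipschitz because $\omega(P)$ is Lipschitz and vanishes outside $X'$. Only coordinates with $g(p_i)>1/(4n)$ move, so $P^+$ stays in the cube when $\delta$ is small. Taylor's theorem and $g''\le-2$ give
$$U(x,P^+)\le U(x,P)+O(\delta^3),\qquad\Gamma(P^+)\le\Gamma(P)-\delta^2\omega(P)^2+O(\delta^3).$$

*Iterating.* Start from $P\equiv p^0$ and take $\lceil2n/\delta^2\rceil$ steps. In each inequality, the error terms sum to $O(\delta)$, which is less than 1 for small $\delta$. This proves the first conclusion.

Now fix $x$. If $\omega=1$ at every step, then $\Gamma$ would become negative. Hence $\Gamma<M+2$ at some step, and $\Gamma\le M+3$ at the end. Each coordinate in $[\eta,1-\eta]$ contributes at least $1/2$ to $\Gamma$, which proves the second conclusion. ∎

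**Proposition A.2.** *Let $A$ be a continuous map from the probability vectors on $[n]$ to a compact box $X\subset\mathbb R^D$. Let $\phi_1,\dots,\phi_q:X\to\mathbb R^n$ be continuous. Let $\mathcal H_1,\dots,\mathcal H_Q$, with $Q\ge1$, be nonempty finite families of continuous maps $\psi:X\to[-1,1]^n$. Suppose each map has a threshold $\lambda_\psi\ge1$, with*
$$\sum_{\psi\in\mathcal H_j}e^{-\lambda_\psi^2}\le1\quad\text{for every }j.$$
*For every integer $m\ge1$, there is a coreset $\gamma$ of size $m+4(D+q+Q)+26$ such that, at $x=A(\gamma)$,*
$$\langle\phi_a(x),\gamma-u\rangle=0\quad\text{for all }a,\qquad\langle\psi(x),\gamma-u\rangle\le\frac{3\lambda_\psi}{\sqrt m}\quad\text{for all }\psi.$$

**Proof.** If $n\le m$, take $\gamma=u$. Otherwise, we may assume that all the maps $\phi_a$ and $\psi$ are polynomials. The general case follows by uniform approximation on $X$, since the coresets of a given size form a compact set.

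Let $\phi_0$ be the all-ones vector, and write $z=(p-mu)/\sqrt m$. For $0<\eta<1/2$, define
$$\Psi_j=\sum_{\psi\in\mathcal H_j}\exp\Big(\lambda_\psi\langle\psi(x),z\rangle-\lambda_\psi^2(1+\|z\|^2)\Big),$$
$$U(x,p)=\sum_{j=1}^Q\Psi_j^Q+\frac1\eta\sum_{a=0}^q\langle\phi_a(x),z\rangle^2.$$
At $p^0=mu$, we have $U\le Q$.

*Curvature.* Let $v$ be orthogonal to $z$, to all $\phi_a(x)$, and to all $\nabla_p\Psi_j$. These are $q+Q+2$ linear conditions. The second derivative of $U$ along $v$ is then a positive linear combination of the quantities $\langle\psi,v\rangle^2-2\|v\|^2$, with coefficients independent of $v$. It is therefore a positive multiple of
$$v^\top\Sigma v-2\|v\|^2,$$
where $\Sigma$ is a convex combination of the matrices $\psi\psi^\top$.

The principal submatrix of $\Sigma$ on $I$ is positive semidefinite and has trace at most $|I|$. At least half of its eigenvalues are therefore at most 2. Hence $\nabla_p^2U$ is nonpositive on a subspace of $\mathbb R^I$ of dimension at least $|I|/2-(q+Q+2)$. Lemma A.1 applies with $M=2(D+q+Q+5)$, and gives a map $P_\eta$.

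*Fixed point.* Let $\pi$ be Euclidean projection onto the probability simplex. By Brouwer's theorem, there is $x_\eta\in X$ with
$$x_\eta=A\big(\pi(P_\eta(x_\eta)/m)\big).$$
Let $(x,p)$ be a limit point of $(x_\eta,P_\eta(x_\eta))$ as $\eta\to0$. Since $U\le Q+1$ along this sequence, the limit satisfies $\langle\phi_a(x),z\rangle=0$ for all $a\ge0$, and $\Psi_j\le(Q+1)^{1/Q}\le2$.

In particular $\sum_ip_i=m$. So $\gamma=p/m$ is a probability vector and $x=A(\gamma)$. At most $2M+6$ coordinates of $p$ lie in $(0,1)$, and at most $m$ equal 1. This gives the size bound.

Finally, $\|z\|^2\le\|p\|^2/m\le1$. Thus $\Psi_j\le2$ implies
$$\lambda_\psi\langle\psi(x),z\rangle\le2\lambda_\psi^2+\log2\le3\lambda_\psi^2.$$
Substituting $z=\sqrt m(\gamma-u)$ completes the proof. ∎

### A.3 Proofs for Trajectory Coresets

**Proof of Theorem 4.2.** Let $Q=\lfloor k/(84d)\rfloor$ and $m=\lfloor k/2\rfloor$, and fix $\zeta>0$.

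*Anchors.* For $j\in[Q]$, let $a_j(\gamma)$ be the point at arclength $j\ell(\gamma)/Q$ on the polygon through the iterates. This point is continuous in $\gamma$. Indeed, if $\ell_t$ is the length up to $w_t$, then $a_j-w_0$ is the sum over $t$ of the projection of $w_{t+1}-w_t$ onto the centered ball of radius $(j\ell/Q-\ell_t)_+$.

Let $h(\gamma)=\ell(\gamma)/Q+\zeta$. Every iterate lies within distance $h$ of an anchor. Take $A(\gamma)=(a_1,\dots,a_Q,h)$, and let $X$ be a box containing its range on which $h\ge\zeta$. Thus $D=dQ+1$. For the exact constraints, use the $q=dQ$ coordinates of the vectors $(\nabla f_i(a_j))_{i\in[n]}$.

*Tests around an anchor.* For $0\le r\le m$, choose a $2^{-r}$-net $\Theta_r\subseteq\Theta$ of size at most
$$(1+2^{r+2})^{2d}\le25^{d(r+1)}.$$
Let $\Theta_{-1}=\{0\}$. Assign to each $\theta\in\Theta_r$ a parent $\theta'\in\Theta_{r-1}$ at distance at most $2^{1-r}$. Put into $\mathcal H_j$ the test
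$$2^{r-1}\big(\psi^{a_j,h,\theta}-\psi^{a_j,h,\theta'}\big),\qquad\text{with threshold }2\sqrt{d(r+1)}.$$
Its entries lie in $[-1,1]$. Since $25e^{-4}<1/2$, the thresholds satisfy the hypothesis of Proposition A.2.

*Conclusion.* The proposition gives a coreset of size at most
$$m+4(2dQ+Q+1)+26\le k/2+42dQ\le k.$$
It matches the gradient exactly at its own anchors. Approximate any $\theta\in\Theta$ by a point of $\Theta_m$ and telescope along parents. This gives
$$\langle\gamma-u,\psi^{a_j,h,\theta}\rangle\le2^{1-m}+\sum_{r=0}^m2^{1-r}\frac{6\sqrt{d(r+1)}}{\sqrt m}\le C\kappa^{-1/2}.$$
By (3), the gradient error at every iterate is at most $CL(\ell(\gamma)/Q+\zeta)\kappa^{-1/2}$. Let $\zeta\to0$ along a convergent subsequence of coresets, and use $Q\ge\kappa/168$. ∎

**Proof of Corollary 4.3.** Choose the least $k\ge84d$ with $C_1N\kappa^{-3/2}\le\delta/2$, and apply Theorem 4.2 to $N$ steps of gradient descent. Write $g_t=\nabla F_\gamma(w_t)$ and $e_t=g_t-\nabla F(w_t)$. Since $L\ell=\sum_{t<N}\|g_t\|$, every $\|e_t\|$ is at most $\frac\delta{2N}\sum_{s<N}\|g_s\|$.

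Regard $e$, $g$ and $\nabla F$ as vectors in $\mathbb R^{dN}$. Cauchy–Schwarz gives
$$\|e\|\le\tfrac\delta2\|g\|\le\tfrac\delta2(\|\nabla F\|+\|e\|),$$
so $\|e\|\le\delta\|\nabla F\|$. This is the first claim. Smoothness gives
$$F(w_{t+1})\le F(w_t)-\frac{\|\nabla F(w_t)\|^2-\|e_t\|^2}{2L},$$
and summing proves the second. ∎

**Upper bound in Theorem 4.4.** For $H\le\sqrt\kappa$, use Algorithm 1. Otherwise let
$$\ell_0=\frac\varepsilon L\min\Big\{H,\ \frac{\kappa^{3/2}}{5C_1}\Big\}\ge\frac{c\,\varepsilon S}L.$$

From the current point, consider $N=\lceil2L\ell_0/\varepsilon\rceil$ steps on $F_\gamma$ with a total length budget of $\ell_0$. Each step $s_t$ is the projection of $-\nabla F_\gamma(w_t)/L$ onto the centered ball whose radius is the remaining budget. This is a run of (1), and it is continuous in $\gamma$.

By Theorem 4.2, some coreset has gradient error at most $\varepsilon/5$ at all of its iterates. The set of such coresets is compact and depends only on the losses within distance $\ell_0$ of the current point. Select its lexicographically first element and perform the run. This rule has horizon $H$.

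Suppose no iterate of this phase is $\varepsilon$-stationary. Then $g_t=\nabla F_\gamma(w_t)$ has norm at least $4\varepsilon/5$, so the whole budget is used. Since $L\|s_t\|\le\|g_t\|$,
$$F(w_{t+1})\le F(w_t)-\|s_t\|\Big(\frac{\|g_t\|}2-\frac\varepsilon5\Big)\le F(w_t)-\frac\varepsilon5\|s_t\|.$$
Each unsuccessful phase therefore decreases $F$ by at least $\varepsilon\ell_0/5$. The cost is at most $1+5\Delta/(\varepsilon\ell_0)=O(1+T/S)$. ∎

### A.4 Proof of the Lower Bound

We construct the instance in normalized units and rescale at the end. Let $s=\lceil2k/q\rceil$, where $q$ will be of order $d/\log^2(2d)$. There are $n=qs\ge2k$ examples, indexed by $(g,i)\in[q]\times[s]$. We call $g$ the group of the example.

**Detecting a coreset.** For $\xi\in\{\pm1\}^s$, define $v(\xi,\gamma)\in\mathbb R^q$ by
$$v_g(\xi,\gamma)=\sum_{i=1}^s\xi_i(\gamma_{g,i}-1/n).$$
Always $\|v\|_1\le2$. We say that $\xi$ *detects* $\gamma$ if $\|v\|_1\ge1/(3\sqrt s)$.

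**Lemma A.3.** *A uniformly random $\xi$ detects any fixed coreset of size $k$ with probability at least $1/8$. Moreover, there is a list of $36s$ sign vectors such that every coreset of size $k$ is detected by one of them.*

**Proof.** Let $z_g=(\gamma_{g,i}-1/n)_i$ and $Z=\sum_g\|z_g\|$. At least half of the weights vanish, so $\|\gamma-u\|_1\ge1$ and $Z\ge1/\sqrt s$.

Khintchine's inequality states that $\mathbb E|\langle\xi,z\rangle|\ge\|z\|/\sqrt2$ (Szarek, 1976). Thus $\mathbb E\|v\|_1\ge Z/\sqrt2$, while Minkowski's inequality gives $\mathbb E\|v\|_1^2\le Z^2$. By the Paley–Zygmund inequality, $\|v\|_1\ge Z/(2\sqrt2)$ with probability at least $1/8$.

Now draw $B=36s$ independent sign vectors. Symmetrization and contraction (Ledoux & Talagrand, 1991) give
$$\mathbb E\sup_{\|z\|\le1}\Big(\mathbb E|\langle\xi,z\rangle|-\frac1B\sum_{l=1}^B|\langle\xi^l,z\rangle|\Big)\le2\sqrt{s/B}=\frac13.$$
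Since $1/\sqrt2-1/3>1/3$, some list satisfies $B^{-1}\sum_l|\langle\xi^l,z\rangle|\ge\|z\|/3$ for all $z$. Summing over groups, the average of $\|v\|_1$ over this list is at least $Z/3$. ∎

**A continuous code.** For now assume $q\ge2$. We identify $\mathbb C^p$ with $\mathbb R^{2p}$. Call a function *regular* if its values, its gradient, and the Lipschitz constant of its gradient are bounded by absolute constants.

**Lemma A.4.** *There are $p=O(q\log q)$, vectors $\omega_1,\dots,\omega_p\in\{0,1\}^q$, and regular functions $\psi_1,\dots,\psi_q:\mathbb C^p\to\mathbb R$ with the following property. For $\sigma\in[0,1]^q$, let*
$$Y(\sigma)=p^{-1/2}\big(e^{\mathrm i\pi\langle\omega_j,\sigma\rangle}\big)_{j\le p}.$$
*If $\sigma_g\in\{0,1\}$ and $\|y-Y(\sigma)\|\le1/4$, then $\psi_g(y)=2\sigma_g-1$.*

**Proof.** Choose the $\omega_j$ independently and uniformly. If $x\in[-1,1]^q$ has a coordinate equal to $\pm1$, then
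$$\mathbb E\cos(\pi\langle\omega,x\rangle)=\mathrm{Re}\prod_g\frac{1+e^{\mathrm i\pi x_g}}2=0.$$
By Hoeffding's inequality, the average of the $p$ cosines exceeds $1/4$ with probability at most $e^{-p/32}$. Take a union bound over such points of the grid of spacing $1/(16q)$, which has $(32q+1)^q$ points. Rounding to this grid preserves coordinates equal to $\pm1$ and changes each cosine by less than $1/4$.

For a suitable $p=O(q\log q)$, we can therefore make the average at most $1/2$ for all such $x$. It follows that $\|Y(\sigma)-Y(\sigma')\|\ge1$ whenever $\sigma_g=1$ and $\sigma'_g=0$ for some $g$.

We use the following case of the extension theorem of Wells (1973); see also Le Gruyer (2009). If a function on a closed subset of a Euclidean space satisfies $|f(y)-f(y')|\le\frac K4\|y-y'\|^2$, then it extends to the whole space with a $K$-Lipschitz gradient.

Prescribe $\psi_g=1$ and $\psi_g=-1$ on the closed $1/4$-neighborhoods of $\{Y(\sigma):\sigma_g=1\}$ and $\{Y(\sigma):\sigma_g=0\}$, respectively. Prescribe $\psi_g=0$ on $\{\|y\|\ge2\}$. The three sets are at distance at least $1/2$ from each other, so $K=32$ works. The extension vanishes outside the ball of radius 2, and hence is regular. ∎

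**Variables and potentials.** Let $J=\lceil3\log_2q\rceil$. The parameters are a *clock* $x\in\mathbb R$ and registers
$$z=(b,y^0,\dots,y^J),\qquad b\in\mathbb R^q,\quad y^r\in\mathbb C^p.$$
The dimension is $O(q\log^2q)$, and the starting point is the origin. Fix the following infinitely differentiable functions:

- $\chi:[0,\infty)\to[0,1]$ equals 1 on $[0,2]$ and 0 on $[3,\infty)$.
- $\varphi:\mathbb R\to\mathbb R$ is odd, with $0\le\varphi'\le1$. Its derivative is 1 on $[-1,1]$ and 0 outside $[-2,2]$.
- $\vartheta:\mathbb R\to[0,1]$ equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$.
- $\Phi:\mathbb C^2\to[0,\infty)$ has compact support, and $\Phi(\zeta,\zeta')=\frac12\big|\zeta'-\zeta^2/|\zeta|^2\big|^2$ when $1/4\le|\zeta|\le2$ and $|\zeta'|\le2$.

Set $\sigma(b)_g=\vartheta(q^{3/2}b_g)$ and $Y_r(b)=Y(2^{r-J}\sigma(b))$. Each phase angle of $Y_0$ has gradient $O(2^{-J}q^2)$ and Hessian $O(2^{-J}q^3)$ in $b$. So $Y_0$ has first and second derivatives of norm $O(1)$. Define
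$$\beta_g(z)=q^{-1}\varphi(\sqrt q\,b_g),\qquad\Pi_0(z)=\tfrac12\|y^0-Y_0(b)\|^2\chi(\|y^0\|),$$
$$\Pi_r(z)=\frac1p\sum_{j=1}^p\Phi\big(\sqrt p\,y_j^{r-1},\sqrt p\,y_j^r\big)\quad(1\le r\le J),\qquad\Psi_g(z)=\psi_g(y^J).$$
All these functions are regular. For $\Pi_r$, this holds because the summands depend on disjoint coordinates.

Let $\varrho=\sqrt{J+10}$. Multiply each of these functions by $\chi(\|z\|/\varrho)$, keeping their names. They remain regular, are unchanged for $\|z\|\le2\varrho$, and vanish for $\|z\|\ge3\varrho$. Finally, let
$$W(z)=\tfrac12\|z\|^2\chi\big(\|z\|/(2\varrho)\big).$$
Its value is $O(J)$, its gradient is $O(\sqrt J)$, and its Hessian is $O(1)$.

**Cells.** Starting at $x=0$, we lay out $M$ consecutive cells on the clock axis. Each cell contains the following stages in order. Each stage occupies an interval, preceded by a gap of length 1. It has a smooth gate $\alpha(x)\in[0,1]$ supported in that interval.

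1. *Erase.* The gate equals 1 on an interval of length $K_1\log q$. Its ramps are a fixed profile stretched to length $O(J)$, so that $|\alpha'|W\le1/2$.
2. *Read.* The gate equals 1 on an interval of length 5.
3. *Encode $r$*, for $r=0,\dots,J$. The gate equals 1 on an interval of length 5, and $|\alpha'|\Pi_r\le1/2$.
4. *Trap.* The gate has $\alpha'\le-1/2$ on an interval of length 1.

All gates except the first are translates of fixed profiles. A cell has length $\Lambda=O(\log q)$. The absolute constants $K_1,K_2,K_3$ are chosen sufficiently large, with $K_3$ chosen last.

**Losses.** Let $\theta(x)$ equal $-x$ for $x\le M\Lambda+1$, and then level off with bounded first and second derivatives, so that $\theta\ge-M\Lambda-2$. Define
$$F(x,z)=\theta(x)+\sum_{l=1}^M\Big(\alpha^l_{\rm erase}(x)W(z)+\sum_{r=0}^J\alpha^l_r(x)\Pi_r(z)\Big).$$
At most one gate is active at any $x$. Hence
$$-3/2\le\partial_xF\le-1/2\qquad\text{for }x\le M\Lambda. \tag{4}$$

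Assign a sign vector $\xi^l$ to cell $l$, and let $A=K_2\sqrt s$. Put
$$e_{g,i}=-A\sum_{l=1}^M\xi_i^l\big(\alpha^l_{\rm read}\beta_g+\alpha^l_{\rm trap}\Psi_g\big),\qquad f_{g,i}=F+e_{g,i}-\frac1n\sum_{g',i'}e_{g',i'}.$$
The losses average to $F$, and
$$F_\gamma=F-A\sum_{l=1}^M\sum_{g=1}^qv_g(\xi^l,\gamma)\big(\alpha^l_{\rm read}\beta_g+\alpha^l_{\rm trap}\Psi_g\big). \tag{5}$$
Each loss is $L_0$-smooth with $L_0=K_3A$, and $\|\nabla f_{g,i}-\nabla F\|=O(A)$.

**Properties of every run.** Consider any sequence of coresets and any step sizes at most $1/L_0$. For large $K_3$, each step moves the clock by at most $1/10$. Outside the erase stages, it also moves $z$ by at most $1/10$. For a step in a stage with gate $\alpha$, call $\tau_t=\eta_t\alpha(x_t)\le1$ its *effective size*.

First, $\|z_t\|\le4\varrho$ at all times. On this ball, an erase step multiplies $z$ by $1-\tau_t$. Other steps move $z$ only when $\|z\|<3\varrho$.

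Second, the stages are executed in order. In a gap, $z$ is fixed and the clock moves forward. The clock cannot jump backward over a gap.

Third, the clock has velocity exactly 1 where a gate is identically 1. Crossing such an interval of length $a$ therefore accumulates $\sum_t\tau_t\ge a-1$. In an encode stage, (4) also gives $\sum_t\tau_t=O(1)$.

**Lemma A.5.** *Suppose $\xi^l$ detects $\gamma$, and $\gamma$ is in use at a time when the clock is to the left of cell $l$. Then the clock cannot pass cell $l$ until the coreset is replaced.*

**Proof.** Write $v=v(\xi^l,\gamma)$, so that $A\|v\|_1\ge K_2/3$. We may assume that the run reaches the trap stage of this cell while using $\gamma$.

*Erase.* At the end of this stage, $\|z\|\le\delta:=4e\varrho\,q^{-K_1}$.

*Read.* By (5), only $b$ changes. The scaled coordinate $\tilde b_g=\sqrt q\,b_g$ evolves as
$$\tilde b_g\leftarrow\tilde b_g+\tau_tAv_g\varphi'(\tilde b_g).$$
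It starts with magnitude at most $\sqrt q\,\delta\le1/q$, for large $K_1$. Each step changes it by at most 1, and it stops outside $[-2,2]$. Thus $\|b\|\le3$, and the cutoff remains inactive.

The coordinate moves in the direction of $v_g$, at full rate while $|\tilde b_g|\le1$. The effective sizes sum to at least 4. If $A|v_g|\ge1/q$, it therefore ends with $\mathrm{sign}(v_g)\,\tilde b_g\ge1/q$. Writing $b^*$ for the final value of $b$, we have
$$\sigma(b^*)_g=\mathbf 1[v_g>0]\qquad\text{whenever }A|v_g|\ge1/q. \tag{6}$$

*Encode.* Compare the run with an ideal sequence that starts at $(b^*,0,\dots,0)$. The ideal sequence applies the same maps $z\mapsto z-\tau_t\nabla\Pi_r(z)$, with the effective sizes of the actual run.

Each map is $(1+C\tau_t)$-Lipschitz, and the effective sizes sum to $O(J)$ over all the encode stages. The two sequences therefore end within distance $q^C\delta$, where $C$ does not depend on $K_1$. For large $K_1$, this is at most $1/10$.

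We claim that during stage $r$, the ideal sequence changes only $y^r$, and that
$$y^r=\mu Y_r(b^*),\qquad\mu\leftarrow\mu+\tau_t(1-\mu),$$
starting from $\mu=0$. For $r=0$, the gradient in $b$ is $(1-\mu)DY_0(b^*)^\top Y_0(b^*)$. This vanishes because $\|Y_0\|\equiv1$. At the end of the stage, $1\ge\mu\ge1-e^{-4}>0.9$.

For $r\ge1$, induction shows that every $\sqrt p\,y_j^{r-1}$ has modulus in $[0.9,1]$. The map $\zeta\mapsto\zeta^2/|\zeta|^2$ doubles its phase angle, and so sends it to $\sqrt p\,Y_r(b^*)_j$. This map has constant modulus, so the gradient in $y^{r-1}$ vanishes for the same reason as before. The ideal sequence has norm at most $\varrho$, so the cutoff is inactive. This proves the claim.

The actual run therefore enters the trap stage with $\|z\|\le2\varrho$ and $\|y^J-Y(\sigma(b^*))\|\le1/5$.

*Trap.* Let $G(z)=A\sum_gv_g\Psi_g(z)$. By (6) and Lemma A.4, on entry we have $\Psi_g=\mathrm{sign}(v_g)$ whenever $A|v_g|\ge1/q$. The other groups have $\sum A|v_g|\le1$. Hence
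$$G\ge A\|v\|_1-C\ge3$$
for large $K_2$.

During this stage, $z\leftarrow z+\tau_t\nabla G(z)$. The gradient of $G$ is $L_0$-Lipschitz and $\tau_t\le1/L_0$, so $G$ never decreases. The clock has velocity $1+\alpha'_{\rm trap}(x)G(z)$. This is negative throughout the unit interval on which $\alpha'_{\rm trap}\le-1/2$. Steps of length at most $1/10$ cannot cross that interval. ∎

**Dimension and scaling.** Choose the largest $q\ge2$ for which the construction fits in $\mathbb R^d$, and let the losses ignore any unused coordinates.

If no such $q$ exists, then $d$ is bounded by an absolute constant. In that case take $q=1$ and use only the clock. Give each cell two trap stages, with $\Psi_1\equiv1$ in the first and $\Psi_1\equiv-1$ in the second. For a detected coreset, one of them has $G=A|v_1|\ge3$, so Lemma A.5 still holds.

In both cases $q\ge cd/\log^2(2d)$, and
$$s\le C\kappa\log^2(2d),\qquad L_0\Lambda\le C\sqrt\kappa\log^2(2d). \tag{7}$$

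Replace each loss $f$ by $w\mapsto3\varepsilon h\,f(w/h)$, where $h=3\varepsilon L_0/L$. The new losses are $L$-smooth. Step sizes at most $1/L$ correspond to normalized step sizes at most $1/L_0$. The gradient deviations are $O(\varepsilon A)=O(\varepsilon\sqrt\kappa\log2d)$.

By (4), no point with clock at most $M\Lambda$ is $\varepsilon$-stationary. Since $W$ and the $\Pi_r$ are nonnegative, the initial gap is at most $3\varepsilon h(M\Lambda+2)$. We set
$$M=\Big\lfloor\frac T{27L_0\Lambda}\Big\rfloor.$$
If $M\ge1$, the gap is at most $\Delta$. If $M=0$, all the claimed lower bounds follow from (7) and the fact that the cost is at least 1.

**Case 2: Arbitrary horizon.** Repeat the list from Lemma A.3 periodically along the cells. If a coreset is selected while the clock is in cell $l$, then one of the next $36s$ sign vectors detects it. By Lemma A.5, each coreset advances the cell index by at most $36s$. Every successful run must pass all $M$ cells, so its cost is at least
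$$\frac M{36s}\ge\frac{cT}{\kappa^{3/2}\log^4(2d)}. \tag{8}$$

**Case 1: Finite horizon.** Draw an infinite sequence $\xi^1,\xi^2,\dots$ independently and uniformly, and use its first $M$ terms. Condition on the method's randomness, and let
$$B=1+\lceil H/(3L_0\Lambda)\rceil.$$
As long as the clock has not passed cell $l$, the run and all its decisions depend only on $\xi^1,\dots,\xi^{l+B}$.

Set $l_0=1$. Suppose the clock has not passed cell $l_{j-1}$ before the $j$th selection. Let $l_j$ be the first index greater than $l_{j-1}+B$ whose sign vector detects the $j$th coreset. If there is no $j$th selection, or if $l_{j-1}>M$, set $l_j=l_{j-1}$. By Lemma A.5, when $l_j\le M$ the clock does not pass cell $l_j$ before the next selection.

The index $l_{j-1}+B$ is a stopping time for the sequence of sign vectors, and the $j$th coreset is determined by the vectors up to that index. Each later vector independently detects it with probability at least $1/8$. Hence $\mathbb E[l_j-l_{j-1}]\le B+8$.

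Success with at most $j$ coresets requires $l_j>M$. By Markov's inequality, this has probability at most $j(B+8)/M$. Taking $j=\lfloor M/(2(B+8))\rfloor$, the expected cost is at least
$$\frac M{4(B+8)}\ge\frac{cT}{L_0\Lambda+H}\ge\frac{cT}{\sqrt\kappa\log^2(2d)+H}. \tag{9}$$
Since (9) holds on average over the sign vectors, it holds for some fixed instance.

Finally, $1/S=\max\{(\sqrt\kappa+H)^{-1},\kappa^{-3/2}\}$. Thus (8) and (9) give all the lower bounds in Theorem 4.4. ∎
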